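# Computing controlled invariant sets for hybrid systems without bilinear multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legat, Tabuada and Jungers characterized the controlled invariant ellipsoids of a switching affine system with polytopic safe sets by a bilinear program. We replace it by one semidefinite program whose solutions are invariant sets, though not ellipsoids in general. Suppose that the system has an interior equilibrium about which the safe sets have asymmetry $s$. Then polynomials of degree $O(\sqrt s\log(2s/\varepsilon))$ recover, within a factor $1+\varepsilon$, every invariant family of ellipsoids containing this equilibrium. Two variants need no interior point. They recover the families that keep a given clearance from the constraints and either contain some equilibrium or contract at a given rate. None of the degrees depends on the dimension or on the automaton. We also show that, unless P = NP, no polynomial-time method achieves the volume guarantee of the first result with ellipsoids as output, and none achieves its inclusion guarantee when $s$ is unrestricted.

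**Keywords:** Set Invariance; Hybrid Systems; Sum-of-Squares; Computational Complexity.

## 1. Introduction

A controller can guarantee the safety of a hybrid system over an infinite horizon if it has a controlled invariant set, that is, a set of safe states in which it can keep the system whatever the switching. Such sets can be sought by polyhedral iterations, but these involve projections whose cost grows quickly with the dimension; see Blanchini and Miani (2015). Ellipsoids are the usual alternative in high dimension.

Legat, Tabuada and Jungers (2018), hereafter LTJ, treat switching affine systems with one ellipsoid per node of an automaton. The centers are free, which matters when the constraints are not symmetric. Their main theorem states that a program written in the dual space describes exactly the invariant families of ellipsoids containing prescribed points $h_q$, and that its optimum minimizes the product of the volumes of sections of the dual cones.

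This program is not convex, since each transition contributes the product of an unknown multiplier and an unknown quadratic form. LTJ obtain a semidefinite program by setting all multipliers to 1, and exactness is then lost.

Later work enlarged the class of sets. Legat, Tabuada and Jungers (2020) use polynomials of higher degree. For linear dynamics, Legat, Raković and Jungers (2021) and Legat and Jungers (2021) give convex programs for piecewise semi-ellipsoids on a given partition, and the latter also treat symmetric sets described by homogeneous polynomials. Other convex methods give outer approximations (Korda et al., 2014), implicit invariant sets for a single linear mode (Anevlavis et al., 2021), or stabilizing feedbacks for switched linear systems (Alves Lima et al., 2025). To our knowledge, no convex program of polynomial size has been shown to compete with all choices of the multipliers.

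In this paper we give such a program. Its unknowns are non-homogeneous polynomials of degree $2d$, and its size is polynomial for fixed $d$. Every feasible point gives invariant sets. By Theorem 2, the following families of ellipsoids are contained in sets produced by the program.

| Invariant families of ellipsoids | Loss | Sufficient $d$ |
|---|---|---|
| containing a given interior equilibrium, about which the safe sets have asymmetry $s$ | factor $1+\varepsilon$ | $O(\sqrt s\log(2s/\varepsilon))$ |
| containing some unknown equilibrium, with clearance $\varepsilon$ | none | $\tilde O(1/\varepsilon)$ |
| $\lambda$-contractive, with clearance $\varepsilon$ | none | $\tilde O(1/(\varepsilon(1-\lambda)))$ |

Here $\tilde O$ hides logarithmic factors. The optimum of the program gives sets whose volumes have at least as large a product, up to the stated loss. This guarantee concerns the sets themselves rather than their duals.

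The first two cases need no contraction. The third needs no equilibrium, and applies, for suitable $\lambda$ and $\varepsilon$, to every family that satisfies the safety and invariance inclusions strictly. We prove nothing for families that have neither an equilibrium nor a contraction margin, and we make no comparison with the maximal controlled invariant set.

The main ingredient is the following. An ellipsoid projects on a direction $y$ to an interval $[t_-,t_+]$, and for any univariate polynomial $\varphi$ the sum $\varphi(t_-)+\varphi(t_+)$ is a polynomial in $y$. For suitable $\varphi$, this polynomial increases by a sum of squares whenever an ellipsoid containing the origin is enlarged. No multiplier appears in this relation.

Section 2 defines the systems. Section 3 gives the dual invariance condition, the certificates and the program. Section 4 proves the hardness results, and Section 5 explains how the sets are used in model predictive control.

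## 2. Controlled Invariant Sets

### 2.1 Hybrid control systems and hybrid algebraic systems

Consider a finite automaton with nodes $q\in V$ and transitions $q\to_\sigma q'$. Each node has a safe set, which is a bounded polytope with nonempty interior:
$$\mathcal P_q=\{x\in\mathbb R^{n_q}\mid a^\top x\le\beta\ \text{ for all }(a,\beta)\in\mathcal F_q\}.$$

A *hybrid control system* (HCS) evolves by $x^+=A_\sigma x+B_\sigma u+c_\sigma$, with $u$ in a polytope $\mathcal U_q$. The switching is not controlled. Sets $\mathcal C_q\subseteq\mathcal P_q$ are *controlled invariant* if, for each $q\to_\sigma q'$ and $x\in\mathcal C_q$, some $u\in\mathcal U_q$ gives $x^+\in\mathcal C_{q'}$.

LTJ (Sections 2.2 and 2.3) reduce this notion exactly to the following one. They store the input in the state of an intermediate node and then project along the range of the input matrix. We work with the reduced form.

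**Definition 1.** A *hybrid algebraic system* (HAS) has dynamics $E_\sigma x^+=A_\sigma x+c_\sigma$. A family $\mathcal C=(\mathcal C_q)_{q\in V}$ is *invariant* if $\mathcal C_q\subseteq\mathcal P_q$ for all $q$ and
$$A_\sigma\mathcal C_q+c_\sigma\subseteq E_\sigma\mathcal C_{q'}\qquad\text{for all }q\to_\sigma q'.$$
An *equilibrium* is an invariant family of single points.

We let $n$ bound the dimensions $n_q$ and the numbers of rows of the $E_\sigma$. The *size* of a family is
$$\nu(\mathcal C)=\Big(\prod_q\operatorname{vol}\mathcal C_q\Big)^{1/N},\qquad N=\sum_q n_q .$$

### 2.2 Ellipsoids

For $Q\succeq0$, let $\mathcal E(b,Q)=\{b+Q^{1/2}v\mid \|v\|\le1\}$. Its support function is $b^\top y+\sqrt{y^\top Qy}$, and $A\,\mathcal E(b,Q)=\mathcal E(Ab,AQA^\top)$. Degenerate ellipsoids are allowed.

**Definition 2.** Let $\mathcal C_q=\mathcal E(b_q,Q_q)$ be an invariant family. It has *clearance* $\varepsilon$ if $a^\top x\le\beta-\varepsilon$ for all $q$, $x\in\mathcal C_q$ and $(a,\beta)\in\mathcal F_q$. It is *$\lambda$-contractive*, for $0<\lambda<1$, if
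$$A_\sigma\mathcal C_q+c_\sigma\subseteq E_\sigma\,\mathcal E(b_{q'},\lambda^2Q_{q'})\qquad\text{for all }q\to_\sigma q'.$$

**Remark 1.** On a strongly connected automaton, the program of LTJ with unit multipliers only finds families centered at an equilibrium. Indeed, it represents $\mathcal E(b_q,Q_q)$ by a form
$$p_q(y,z)=\omega_q\big(y^\top Q_qy-(b_q^\top y+z)^2\big),\qquad\omega_q>0,$$
and requires $p_q(A_\sigma^\top y,c_\sigma^\top y+z)\le p_{q'}(E_\sigma^\top y,z)$. The terms in $z^2$ give $\omega_{q'}\le\omega_q$, so all the $\omega_q$ are equal. The terms linear in $z$ then give $A_\sigma b_q+c_\sigma=E_\sigma b_{q'}$.

## 3. Computing controlled invariant sets

We write SOS for "a sum of squares of polynomials". A polynomial $f$ is *SOS-convex* if $v^\top\nabla^2f(y)v$ is SOS in $(y,v)$. Both properties are semidefinite constraints on the coefficients. We use the following known facts.

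- **(F1)** The SOS polynomials of bounded degree in given variables form a closed convex cone (Blekherman et al., 2012). Limits and integrals of such polynomials are therefore SOS.
- **(F2)** A nonnegative polynomial in two variables $(r,u)$ of degree at most 2 in $u$ is SOS (Choi et al., 1980). This includes nonnegative univariate polynomials. If the polynomial is also even in $r$, averaging over $\pm r$ writes it as $\pi_0(r^2,u)+r^2\pi_1(r^2,u)$ with $\pi_0,\pi_1$ SOS.
- **(F3)** A nonnegative SOS-convex polynomial is SOS. Indeed, it attains its minimum (Belousov and Klatte, 2002), and the integral remainder in Taylor's formula at a minimizer is SOS (Helton and Nie, 2010).
- **(F4)** Let $p_1,p_2$ be quadratic forms, with $p_1$ positive somewhere. If $p_1\ge0$ implies $p_2\ge0$, then $p_2-\omega p_1\ge0$ for some $\omega\ge0$ (the S-lemma; Pólik and Terlaky, 2007).

### 3.1 Duality correspondence for non-homogeneous functions

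For a convex function $f:\mathbb R^n\to\mathbb R$, let
$$\mathcal K(f)=\{x\mid x^\top y\le f(y)\ \text{ for all }y\}.$$
This is the 0-sublevel set of the convex conjugate of $f$. Conjugate Lyapunov functions are studied by Goebel et al. (2006), and SOS-convex Lyapunov functions by Ahmadi and Jungers (2018). When $f_1$ and $f_2$ are support functions, the next lemma is the sufficiency part of the invariance condition of Legat, Raković and Jungers (2021).

**Lemma 1.** *Let $f_1,f_2$ be finite convex functions and let $\lambda>0$. If*
$$\lambda f_1(A^\top y/\lambda)+c^\top y\le f_2(E^\top y)\qquad\text{for all }y,$$
*then $A\mathcal K(f_1)+c\subseteq E\mathcal K(f_2)$.*

*Proof.* Let $x\in\mathcal K(f_1)$. Since $(Ax)^\top y=\lambda x^\top(A^\top y/\lambda)$, we have $(Ax+c)^\top y\le f_2(E^\top y)$ for all $y$. The left side is bounded above on $\ker E^\top$, so it vanishes there. Hence $E^\top y\mapsto(Ax+c)^\top y$ is a well-defined linear functional on the range of $E^\top$, dominated by $f_2$. By the Hahn–Banach theorem for convex majorants, it extends to a linear functional dominated by $f_2$ on the whole space. The vector $x'$ representing the extension lies in $\mathcal K(f_2)$ and satisfies $Ex'=Ax+c$. ∎

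### 3.2 Polynomials attached to ellipsoids

Given $\mathcal C=\mathcal E(b,Q)$, write
$$\ell=b^\top y,\qquad R=y^\top Qy,\qquad r=\sqrt R,\qquad t_\pm=\ell\pm r .$$
The range of $x^\top y$ over $\mathcal C$ is $[t_-,t_+]$. For a univariate polynomial $\varphi$, define
$$\varphi[\mathcal C](y)=\varphi(t_+)+\varphi(t_-).$$
The odd powers of $r$ cancel. Thus $\varphi[\mathcal C]$ is a polynomial in $y$ of degree at most $\deg\varphi$, and its coefficients are polynomials in $(b,Q)$. Moreover,
$$\varphi[A\mathcal C](y)=\varphi[\mathcal C](A^\top y).\tag{1}$$

The convexity statement in the next lemma is a case of the trace-convexity certificates of Klep et al. (2014). We include a proof.

**Lemma 2.** *Let $\varphi\ge0$ be a convex polynomial of degree at most $2d$, with $d\ge1$. Let $\kappa$ satisfy $\kappa+\varphi(t)\ge t$ for all $t$. Let $L\succeq0$ and $f=\kappa+\varphi[\mathcal E(b,L^2)]$. Then $f$ is SOS-convex, and there is an SOS polynomial $w$ of degree at most $2d$ such that*
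$$f(y)-y^\top(b+Lv)-(1-\|v\|^2)w(y)\quad\text{is SOS in }(y,v).$$

*Proof.* For $i=1,\dots,n$, let
$$\Gamma_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(n-i)},\qquad\Gamma(v)=\sum_iv_i\Gamma_i .$$
The matrix $\Gamma(v)$ is symmetric and traceless, and $\Gamma(v)^2=\|v\|^2I$. Put $\tau=2^{1-n}\operatorname{tr}$ and $M=M(y)=(b^\top y)I+\Gamma(Ly)$. The eigenvalues of $M$ are $t_+$ and $t_-$ with equal multiplicities, so $f=\kappa+\tau(\varphi(M))$.

Let $H=M(v)$. The operator $\mathcal T_\theta X=\theta MX+(1-\theta)XM$ is self-adjoint for the Frobenius inner product, and
$$v^\top\nabla^2f(y)v=2^{1-n}\int_0^1\langle H,\varphi''(\mathcal T_\theta)H\rangle\,d\theta .$$
Indeed, for $\varphi(t)=t^j$ both sides equal $j\sum_{i=0}^{j-2}\tau(HM^iHM^{j-2-i})$. By (F2), $\varphi''=\sum_ip_i^2$. The integrand is then $\sum_i\|p_i(\mathcal T_\theta)H\|_F^2$, so $f$ is SOS-convex by (F1).

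Now let $X_\pm=(I\pm\Gamma(v))/2$ and $\varphi_1(t)=\kappa+\varphi(t)-t$. We have $\tau(X_+)=1$ and $\tau(X_+M)=y^\top(b+Lv)$. Therefore
$$f(y)-y^\top(b+Lv)=\tau(X_+\varphi_1(M))+\tau(X_-\varphi(M)).$$
Substitute $X_\pm=X_\pm^2+\frac14(1-\|v\|^2)I$. Both $\varphi$ and $\varphi_1$ are SOS, and $\operatorname{tr}(X_\pm^2p(M)^2)=\|X_\pm p(M)\|_F^2$ for every polynomial $p$. The claim follows with $w=\frac14\tau(\varphi_1(M)+\varphi(M))$. ∎

The matrices of order $2^n$ serve only in this proof and do not enter the program.

Next we join two nested ellipsoids by a path. The path satisfies a differential equation familiar from ellipsoidal calculus; see Kurzhanski and Vályi (1997).

**Lemma 3.** *Let $0<\gamma<1$ and $\mathcal E(b,\gamma^2Q)\subseteq\mathcal E(b',\gamma^2Q')$. There is a polynomial path $(b_\theta,Q_\theta)$, $\theta\in[0,1]$, from $(b,Q)$ to $(b',Q')$, with $Q_\theta\succeq0$, along which*
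$$\dot\ell=ku,\qquad\dot R=k(R+u^2)+\Delta .\tag{2}$$
*Here $u$ is a linear form in $y$, $\Delta$ is a nonnegative quadratic form in $y$, and $k\ge0$ is a scalar. All three are continuous in $\theta$, and $\int_0^1k\,d\theta\le\ln\frac1{1-\gamma}$. If $Q'\succ0$, then $Q_\theta\succ0$ for $\theta>0$.*

*Proof.* Let $\delta=b'-b$. Comparing support functions at $\pm y$ gives
$$\sqrt{y^\top Qy}+|\delta^\top y|/\gamma\le\sqrt{y^\top Q'y}.$$
We first find $\mu\in[1-\gamma^2,1]$ and a vector $p$ such that
$$\delta=(1-\mu)p,\qquad Y:=Q'-Q/\mu-(1-\mu)pp^\top\succeq0 .$$
If $\delta=0$, take $\mu=1$ and $p=0$. If $Q=0$, take $\mu=1-\gamma^2$. Otherwise, $t^2\le y^\top Qy$ implies $(t+\delta^\top y/\gamma)^2\le y^\top Q'y$. By (F4), there is $\omega\ge0$ with
$$y^\top Q'y-(t+\delta^\top y/\gamma)^2-\omega(y^\top Qy-t^2)\ge0\qquad\text{for all }(y,t).$$
As $\delta\ne0$, this forces $\omega>1$. Minimizing over $t$ gives
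$$Q'\succeq\omega Q+\frac{\delta\delta^\top}{\gamma^2(1-1/\omega)} .$$
We take $\mu=1-\gamma^2(1-1/\omega)$, which is at least $1/\omega$.

Now set $m=\mu+\theta(1-\mu)$ and
$$b_\theta=b+\theta\delta,\qquad Q_\theta=m\big((1-\theta)Q/\mu+\theta Q'\big).$$
With $k=(1-\mu)/m$, we get $\dot b_\theta=kmp$ and $\dot Q_\theta=kQ_\theta+km^2pp^\top+mY$. This is (2) with $u=mp^\top y$ and $\Delta=my^\top Yy$. Finally, $\int_0^1k\,d\theta=\ln(1/\mu)\le\ln\frac1{1-\gamma}$. ∎

The following lemma is the step that removes the multipliers.

**Lemma 4.** *Let $\varphi$ be a convex polynomial with $\varphi'(0)=0$. If two ellipsoids satisfy $0\in\mathcal C\subseteq\mathcal C'$, then $\varphi[\mathcal C']-\varphi[\mathcal C]$ is SOS.*

*Proof.* Write $\mathcal C=\mathcal E(b,Q)$ and $\mathcal C'=\mathcal E(b',Q')$. By (F1), it suffices to prove the claim with $Q'$ replaced by $Q'/\gamma^2+(1-\gamma)I$, and then let $\gamma\uparrow1$. After this replacement Lemma 3 applies, and $Q_\theta\succ0$ for $\theta>0$. By (F1) again, it suffices to show that the derivative $\dot\Phi$ of $\Phi=\varphi[\mathcal E(b_\theta,Q_\theta)]$ is SOS for each $\theta>0$.

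Let $D=R-\ell^2$. Since $0\in\mathcal C$, we have $D\ge0$ at $\theta=0$. By (2),
$$\dot D=kD+k(u-\ell)^2+\Delta\ge kD .$$
So $D$ remains a nonnegative quadratic form, and is therefore SOS.

Fix $\theta>0$. For $y\ne0$, (2) gives
$$\dot t_\pm=ku\pm\frac{\dot R}{2r}=\pm\frac{k(t_\pm-\ell+u)^2+\Delta}{t_+-t_-}.$$
The hypotheses on $\varphi$ give $\varphi'(t)=t\chi(t)$ with $\chi\ge0$. Hence there are polynomials $g_i$ such that
$$\chi(t)\big(k(t-\ell+u)^2+\Delta\big)=\sum_ig_i(y,t)^2 .$$
The numbers $t_\pm$ are the roots of $t^2-2\ell t-D$. Dividing $g_i$ by this monic polynomial in $t$ leaves a remainder $\xi_i+\zeta_it$, where $\xi_i$ and $\zeta_i$ are polynomials in $y$. Using $t_++t_-=2\ell$ and $t_+t_-=-D$, we obtain
$$
\begin{aligned}
\dot\Phi&=\sum_i\frac{t_+(\xi_i+\zeta_it_+)^2-t_-(\xi_i+\zeta_it_-)^2}{t_+-t_-}\\
&=\sum_i\big(\xi_i^2+4\ell\xi_i\zeta_i+(4\ell^2+D)\zeta_i^2\big)\\
&=\sum_i\big((\xi_i+2\ell\zeta_i)^2+D\zeta_i^2\big).
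\end{aligned}
$$
This holds for all $y\ne0$, so it is an identity between polynomials. The last expression is SOS. ∎

It remains to choose $\varphi$. We use Chebyshev polynomials, as Barvinok (2014) does to approximate asymmetric convex bodies by polytopes.

**Lemma 5.** *There are convex polynomials $\varphi$ with $\varphi(0)=\varphi'(0)=0$ and the following properties.*

*(a) Given $s\ge1$ and an integer $m\ge1$: the degree is $2m+2$, $\varphi'(1)=1$, and $\varphi(-s)\le4s^2e^{-2m/\sqrt s}$.*

*(b) Given $0<\rho\le1/4$: the degree is $2\bar d(\rho)$, where*
$$\bar d(\rho)=2\lceil\rho^{-1}\ln(2/\rho)\rceil+1,$$
*and*
$$\varphi(t)\ge t-2\rho\ \text{ on }\mathbb R,\qquad\varphi(t)\le\max(t,0)+\rho/2\ \text{ on }[-1,1],\tag{3}$$
$$\varphi'(\rho+r)-\varphi'(\rho-r)\ge\min(1,r/\rho)\quad\text{for }r\ge0.\tag{4}$$

*Proof.* The Chebyshev polynomial $T_m$ is bounded by 1 in absolute value on $[-1,1]$ and is increasing on $[1,\infty)$. For $0\le x\le1$ we have $\cosh x\le1+\frac34x^2$, so
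$$T_m(1+\tfrac34x^2)\ge\cosh(mx)\ge e^{mx}/2 .$$

(a) Let $\varphi''(t)=T_m(1+2t/s)^2/Z$, with $Z$ chosen so that $\varphi'(1)=1$. Integrating over $[\frac12,1]$ gives $Z\ge e^{2m/\sqrt s}/8$. On $[-s,0]$ we have $\varphi''\le1/Z$, so $\varphi(-s)\le s^2/(2Z)$.

(b) Let $m=\lceil\rho^{-1}\ln(2/\rho)\rceil$ and $W(t)=T_m(1+\rho^2-t^2)^2/Z$, with $Z$ chosen so that $\int_{-\rho}^\rho W=1$. Integrating over $|t|\le\rho/2$ gives $Z\ge\rho e^{2m\rho}/4\ge1/\rho$. Hence $W(t)\le\rho$ for $\rho\le|t|\le\sqrt2$.

Let $\varphi''(t)=W(t-\rho)$. Then $\varphi\ge0$, and $\varphi'\ge1$ on $[2\rho,\infty)$, which gives the lower bound in (3). For the upper bound, use $\varphi''\le\rho$ on $[-1,0]$ and $\varphi'(t)\le1+\rho t$ on $[0,1]$. The left side of (4) is $\int_{-r}^rW$. Since $W$ is even, nonnegative, and nonincreasing on $[0,\rho]$, (4) follows. ∎

### 3.3 Computation using one semidefinite program

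The integer $d\ge1$ and the number $\lambda\in(0,1]$ below are fixed in advance.

**Program 1.** Maximize $\sum_q\log\det L_q$ over polynomials $f_q,w_q$ of degree at most $2d$, vectors $b_q$ and matrices $L_q\succeq0$, subject to
$$f_q\text{ is SOS-convex and }w_q\text{ is SOS},\tag{5}$$
$$f_q(y)-y^\top(b_q+L_qv)-(1-\|v\|^2)w_q(y)\ \text{ is SOS},\tag{6}$$
$$f_q(a)\le\beta\quad\text{for all }(a,\beta)\in\mathcal F_q,\tag{7}$$
for each node $q$, and
$$f_{q'}(E_\sigma^\top y)-\lambda f_q(A_\sigma^\top y/\lambda)-c_\sigma^\top y\ \text{ is SOS}\tag{8}$$
for each transition $q\to_\sigma q'$.

All these expressions are affine in the unknowns. There is a bounded number of semidefinite blocks per node and per transition, each of order at most $(n+1)\binom{n+d}{d}$. The objective can be replaced by the semidefinite representable function $(\prod_q\det L_q)^{1/N}$.

The ellipsoids $\mathcal E(b_q,L_q^2)$ only measure the sets $\mathcal K(f_q)$ from inside and need not be invariant. We denote by $\mathcal R_q$ the projection of the feasible set on the variable $b_q$.

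**Theorem 1.** *Consider a HAS. For every feasible point of Program 1, the family $(\mathcal K(f_q))_{q\in V}$ is invariant and*
$$\mathcal E(b_q,L_q^2)\subseteq\mathcal K(f_q)\subseteq\mathcal R_q .$$
*The family $(\mathcal R_q)_{q\in V}$ is also invariant. The feasible set is compact, so the optimum is attained whenever the program is feasible.*

*Proof.* Constraint (7) gives $\mathcal K(f_q)\subseteq\mathcal P_q$, and invariance follows from (8) and Lemma 1. Evaluating (6) at $\|v\|\le1$ gives the first inclusion.

If $x\in\mathcal K(f_q)$, then $f_q(y)-x^\top y$ is SOS by (F3). Replacing $(b_q,L_q,w_q)$ by $(x,0,0)$ therefore preserves feasibility, so $x\in\mathcal R_q$. Thus $\mathcal R_q$ is the union of the sets $\mathcal K(f_q)$ over all feasible points, and a union of invariant families is invariant.

The feasible set is closed by (F1). The variables $b_q,L_q$ are bounded because $\mathcal P_q$ is. The convex hull of the normals $a$ in $\mathcal F_q$ is a neighborhood of 0. On it, convexity, (7), and (6) at $v=0$ give
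$$0\le w_q(y)\le f_q(y)-b_q^\top y\le\max\beta-b_q^\top y .$$
This bounds the coefficients of $f_q$ and $w_q$. ∎

We say that Program 1 *captures* a family of ellipsoids $\mathcal C$ if it has a feasible point with $\mathcal E(b_q,L_q^2)=\mathcal C_q$ for all $q$.

**Theorem 2.** *Consider a HAS and let $0<\varepsilon\le1$.*

*(a) Let $h$ be an equilibrium with each $h_q$ interior to $\mathcal P_q$. Take $h_q$ as the origin at node $q$, and scale the inequalities so that $\beta=1$. Let the asymmetry $s\ge1$ be such that $a^\top x\ge-s$ for all $q$, $x\in\mathcal P_q$ and $(a,1)\in\mathcal F_q$. If*
$$\lambda=1,\qquad d\ge1+\tfrac12\sqrt s\,\ln(4s^2/\varepsilon),$$
*then Program 1 captures $(1+\varepsilon)^{-1}\mathcal C$ for every invariant family of ellipsoids $\mathcal C$ that contains $h$.*

*For (b) and (c), scale the inequalities instead so that each $a^\top x$ ranges over an interval of length at most 1 on $\mathcal P_q$.*

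*(b) If $\lambda=1$ and $d\ge\bar d(\varepsilon/4)$, then Program 1 captures every invariant family of ellipsoids that has clearance $\varepsilon$ and contains some equilibrium.*

*(c) If $0<\lambda<1$ and*
$$d\ge\bar d\left(\frac{\varepsilon(1-\lambda)}{6\ln(e/(1-\lambda))}\right),$$
*then Program 1 captures every $\lambda$-contractive family of ellipsoids that has clearance $\varepsilon$.*

*In each case, the single invariant family $(\mathcal R_q)$ contains all the captured families. Moreover, an optimal solution gives an invariant family $(\mathcal K(f_q))$ whose size $\nu$ is at least that of every captured family.*

*Proof.* The last two assertions follow from Theorem 1, since the volume of $\mathcal E(b_q,L_q^2)$ is proportional to $\det L_q$. In each case we construct polynomials $f_q$ and check (5)–(8).

(a) In these coordinates $c_\sigma=0$. Take $\varphi$ from Lemma 5(a) with $m=d-1$, so that $\varphi(-s)\le\varepsilon$. Let $\kappa=1-\varphi(1)$. The tangent to $\varphi$ at 1 shows that $\kappa+\varphi(t)\ge t$. Define
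$$f_q=\frac{\kappa+\varphi[\mathcal C_q]}{1+\varepsilon}.$$
Dividing the certificates of Lemma 2 by $1+\varepsilon$ gives (5) and (6) for $(1+\varepsilon)^{-1}\mathcal C_q$.

At $y=a$ we have $-s\le t_-\le0\le t_+\le1$. Hence
$$(1+\varepsilon)f_q(a)\le\kappa+\varphi(1)+\varphi(-s)\le1+\varepsilon,$$
which is (7). By (1), the polynomial in (8) is
$$\frac{\varphi[E_\sigma\mathcal C_{q'}]-\varphi[A_\sigma\mathcal C_q]}{1+\varepsilon}.$$
It is SOS by Lemma 4, because $0\in A_\sigma\mathcal C_q\subseteq E_\sigma\mathcal C_{q'}$.

(b) Let $z$ be an equilibrium with $z_q\in\mathcal C_q$. Take $\varphi$ from Lemma 5(b) with $\rho=\varepsilon/4$, and define
$$f_q(y)=z_q^\top y+2\rho+\varphi[\mathcal C_q-z_q](y).$$
Lemma 2, applied to $\mathcal C_q-z_q$ with $\kappa=2\rho$, gives (5) and (6) for $\mathcal C_q$.

For the ellipsoid $\mathcal C_q-z_q$ and $y=a$, we have $-1\le t_-\le0\le t_+\le1$. So (3) gives
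$$f_q(a)\le a^\top z_q+t_++3\rho=\max_{x\in\mathcal C_q}a^\top x+3\rho\le\beta .$$
Since $z$ is an equilibrium, the polynomial in (8) equals
$$\varphi[E_\sigma(\mathcal C_{q'}-z_{q'})]-\varphi[A_\sigma(\mathcal C_q-z_q)],$$
and Lemma 4 applies again.

(c) Let $\rho$ be the argument of $\bar d$ in the statement, so that $\rho\le\varepsilon/6$. Take $\varphi$ from Lemma 5(b) and put $\psi(t)=\varphi(t+\rho)$. Define polynomials $g$ and $G$ by
$$g(r)=\psi(r)+\psi(-r)=G(r^2).$$
For $\mathcal C_q=\mathcal E(b_q,Q_q)$, let
$$f_q(y)=b_q^\top y+\varepsilon/2+\psi[\mathcal C_q-b_q](y)=b_q^\top y+\varepsilon/2+G(y^\top Q_qy).$$
We have $\psi\ge0$ and $\varepsilon/2+\psi(t)\ge t$, so Lemma 2 gives (5) and (6).

At $y=a$ we have $r\le1/2$, so $g(r)\le r+3\rho$ by (3). Hence $f_q(a)\le\max_{x\in\mathcal C_q}a^\top x+\varepsilon\le\beta$.

To prove (8), fix a transition. By contractivity, Lemma 3 with $\gamma=\lambda$ gives a path
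$$\text{from }\big(A_\sigma b_q+c_\sigma,\ A_\sigma Q_qA_\sigma^\top/\lambda^2\big)\quad\text{to }\big(E_\sigma b_{q'},\ E_\sigma Q_{q'}E_\sigma^\top\big).$$
Along it, (2) gives
$$\frac{d}{d\theta}\big(\ell+G(R)\big)+\frac{k\rho}2=k\Big(G'(R)(u^2+R)+u+\frac\rho2\Big)+G'(R)\Delta .\tag{9}$$

Regard $r$ and $u$ for a moment as independent variables. By (4), $g'(r)\ge\min(1,r/\rho)$ for $r>0$. Thus $G'(r^2)=g'(r)/(2r)>0$, and
$$4G'(r^2)\Big(r^2G'(r^2)+\frac\rho2\Big)=g'(r)^2+\frac{\rho\,g'(r)}r\ge1 .$$
So $G'(r^2)(u^2+r^2)+u+\rho/2$, as a quadratic in $u$, has nonpositive discriminant. This polynomial and $G'(r^2)$ are therefore nonnegative, and both are even in $r$. Apply (F2) to both, and substitute the SOS form $R(y)$ for $r^2$ and the linear form $u(y)$ for $u$. This shows that the right side of (9) is SOS in $y$.

Integrating (9), we find that
$$\Pi=\ell_1+G(R_1)-\ell_0-G(R_0)+\frac\rho2\ln\frac1{1-\lambda}$$
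is SOS, where the indices refer to $\theta=0$ and $\theta=1$. The polynomial in (8) is
$$\ell_1+G(R_1)-\ell_0-\lambda G(R_0)+\frac{(1-\lambda)\varepsilon}2,$$
which equals
$$\Pi+(1-\lambda)G(R_0)+\frac12\Big((1-\lambda)\varepsilon-\rho\ln\frac1{1-\lambda}\Big).$$
The term $G(R_0)$ is SOS by (F2), since $g$ is even and nonnegative. The constant is nonnegative by the choice of $\rho$. ∎

**Example 1.** For $x^+=x/2$ with safe set $[-s,1]$, unit multipliers give at best $[-1,1]$, by Remark 1. Theorem 2(a) gives $(1+\varepsilon)^{-1}[-s,1]$.

**Example 2.** In the truck example of LTJ, the chosen points $h_q$ have zero elongations, zero input and all speeds equal to 10.3 m/s. They form an equilibrium. The safe sets are boxes, and $s=(35-10.3)/(10.3-5)<5$. The degree in Theorem 2(a) is therefore the same for any number of trailers, and it covers every choice of their multipliers.

**Remark 2.** In the setting of (a), the feasible sets $\mathcal K(f_q)$ also include the discrete-time homogeneous polynomial sets of Legat and Jungers (2021). If $p$ is an SOS-convex form of degree $2d$ and $f=1+(p-1)/(2d)$, then $\mathcal K(f)$ has support function $p^{1/2d}$. Constraints (7) and (8) become the safety and SOS invariance conditions on $p$.

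**Remark 3.** For Program 1, the factor $\sqrt s$ in (a) cannot be improved. Take $x^+=0$ with safe set $[-s,1]$, and suppose that $-s/2\in\mathcal K(f)$ for a feasible $f$. By (8), $f\ge f(0)\ge0$. By (7) and convexity, $f\le1$ on $[0,1]$. On the other hand, $f(-4/s)\ge2$. The extremal growth property of Chebyshev polynomials gives $2\le T_{2d}(1+8/s)\le\cosh(8d/\sqrt s)$, so $d\ge\sqrt s/7$.

## 4. Limits of convex reformulations

Theorem 2(a) returns sets that are not ellipsoids, and its degree depends on $s$. We show that neither feature can be removed.

Both reductions are from 3SAT and have rational data. In both, every ordered pair of nodes is also joined by a *reset* transition with $A=0$, $E=I$ and $c=0$. The automaton is thus strongly connected. The resets say exactly that, unless all the sets are empty, each of them contains the origin.

### 4.1 Ellipsoids as output

**Theorem 3.** *Fix an integer $s>64$. It is NP-hard to approximate the largest size $\nu$ of an invariant family of ellipsoids within a factor $\sqrt s/8$. This holds for systems with $n\le3$, $c_\sigma=0$ and asymmetry $s$ about the origin, in which every nonempty invariant family contains the origin.*

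*Proof.* Let $\eta=1/s$. All safe sets are boxes $[-\eta,1]^{n_q}$.

We first claim that if an ellipse $\mathcal E(b,Q)\subseteq[-\eta,1]^2$ contains $0$, $te_1$ and $te_2$ with $t>0$, then $t\le2\sqrt\eta$. Such an ellipse is nondegenerate. The range of $x_2$ on it contains 0 and lies in $[-\eta,1]$, so $Q_{22}-b_2^2\le\eta$. Its section by $x_2=0$ is the image of a chord of the unit disk of length $2\sqrt{1-b_2^2/Q_{22}}$. Hence $t\le2\sqrt{\eta Q_{11}/Q_{22}}$. Exchanging the coordinates and multiplying the two bounds proves the claim.

Given a formula, create a node of dimension 3 for each clause, of dimension 1 for each literal, and of dimension 2 for each variable. Let $N_0$ be their total dimension. Add $JN_0$ *source* nodes of dimension 1, where the integer $J$ is chosen below. Besides the resets, the transitions are:

- from each source to each clause, with $A=1$ and $E=[1\ 1\ 1]$;
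- from each clause to its $i$th literal, with $A=e_i^\top$ and $E=1$;
- from the two literals of each variable to that variable, with $A=e_1$ and $A=e_2$ respectively, and $E=I$.

Suppose that, in an invariant family of ellipsoids, a source interval contains a number larger than $6\sqrt\eta$. Then each clause has a literal whose interval contains a number larger than $2\sqrt\eta$. By the claim, no two such literals are complementary, so the formula is satisfiable. For an unsatisfiable formula, every source interval therefore has length at most $7\sqrt\eta$, and
$$\nu\le(7\sqrt\eta)^{J/(J+1)}\,2^{1/(J+1)}.$$

Conversely, given a satisfying assignment, choose the following sets.

- Sources and true literals get $[-\eta,1]$, and false literals get $[-\eta^2,\eta^2]$.
- Each clause or variable node gets an axis-parallel ellipsoid with one axis equal to $[-\eta,1]e_i$, where $i$ corresponds to a true literal. The other semi-axes have length $\eta^2$ at a clause and $\eta$ at a variable.

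The section of a variable's ellipse by $x_i=0$ has half-length $2\eta^{3/2}/(1+\eta)\ge\eta^2$, so it contains the image of the false literal. The other inclusions are immediate. Each source has length at least 1, and each other node has volume at least $\eta^{2n_q}$. Hence $\nu\ge\eta^{2/(J+1)}$.

The ratio of the two bounds tends to $\sqrt s/7$ as $J\to\infty$. It thus exceeds $\sqrt s/8$ for some $J$ depending only on $s$. ∎

On these same systems, Theorem 2(a) gives invariant sets of size at least $(1+\varepsilon)^{-1}$ times the ellipsoidal optimum. The program has size polynomial in the number of transitions, in $s$ and in $\log(1/\varepsilon)$.

### 4.2 Arbitrary sets as output

The next reduction lets the switching explore the branches of the lift-and-project procedure of Lovász and Schrijver (1991).

**Theorem 4.** *Call a family regular if it is invariant and consists of ellipsoids with the origin in their interiors.*

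*(a) Consider systems with $c_\sigma=0$, the origin interior to the safe sets, and a distinguished node. It is NP-hard to distinguish the case where a regular family contains, at this node, a point with first coordinate 1, from the case where this coordinate is at most $1/4$ in every invariant family of any shape.*

*(b) For general HAS, it is NP-hard to distinguish the case where a regular family exists from the case where the only invariant family is empty.*

*Proof.* (a) Consider a formula with $k$ variables, and let $\eta=2^{-k}/(16k)$. For $x=(x_0,\dots,x_k)$, attach the linear forms $x_j$ and $x_0-x_j$ to the positive and negative literals of variable $j$. Attach to each clause the sum of its three literal forms minus $x_0$. Let $\mathcal P$ be the polytope on which all these forms lie in $[-\eta,3]$.

The nodes are $0,\dots,2k$, and node 0 is distinguished. Even nodes have safe set $\mathcal P$. Node $2j-1$ has safe set
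$$\{(x',x'')\in\mathcal P\times\mathcal P\mid x'_j\le\eta,\ \ x''_0-x''_j\le\eta\}.$$
There is a transition from $2j-2$ to $2j-1$ with $A=I$ and $E=[I\ I]$, which splits $x$ as $x'+x''$. There are two transitions from $2j-1$ to $2j$, with $E=I$ and $A=[I\ 0]$ or $A=[0\ I]$, which select one part.

Suppose that the formula is unsatisfiable. Start at node 0 from a point $x$ of an invariant family. After each split, select the part with the larger first coordinate. Declare variable $j$ false if $x'$ is selected and true otherwise.

The form of the falsified literal is then at most $\eta$. Each later split increases it by at most $\eta$, because the discarded part lies in $\mathcal P$. At node $2k$, all false literals therefore have value at most $k\eta$, while the first coordinate is at least $2^{-k}x_0$. A violated clause gives $-\eta\le3k\eta-2^{-k}x_0$, so $x_0\le1/4$.

Suppose now that $x^*=(1,x_1^*,\dots,x_k^*)$ encodes a satisfying assignment. All the forms take values in $[0,2]$ at $x^*$. Let $p_i=x^*$ for even $i$. Let $p_{2j-1}=(x^*,0)$ if $x_j^*=0$, and $p_{2j-1}=(0,x^*)$ otherwise. With $\alpha=\eta/4$ and $\rho_i=\alpha^{2k+2-i}$, set
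$$\mathcal C_i=\mathcal E\Big(\tfrac{1-\alpha}2\,p_i,\ \big(\tfrac{1+\alpha}2\big)^2p_ip_i^\top+\rho_i^2I\Big).$$

This ellipsoid lies within distance $\rho_i$ of the segment $[-\alpha,1]p_i$. The forms have norm at most 6, and $6\rho_i\le2\alpha$. They therefore take values in $[-4\alpha,2+2\alpha]\subseteq[-\eta,3]$ on $\mathcal C_i$. The two additional forms at an odd node vanish at $p_i$, so they are at most $2\alpha$ on $\mathcal C_i$. Thus $\mathcal C_i$ is safe.

Write $\mathcal C_i=b_i+\mathcal B_i$ with $\mathcal B_i$ centered. Then $b_i\in(1-\alpha)\mathcal B_i$, and $\mathcal B_i$ contains the ball of radius $\rho_i$. Hence $\mathcal C_i$ contains the ball of radius $\alpha\rho_i=\rho_{i-1}$ about the origin. This proves the inclusions for the resets and for the selection of the zero part of $p_{2j-1}$. For each remaining transition, the two ellipsoids to be compared have the same center, and the matrix of the target exceeds the other by a nonnegative multiple of $I$. So the family is regular, and $x^*\in\mathcal C_0$.

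(b) Add a node with safe set $[-1,1]$, together with its resets. Add a transition from it to node 0 with $A=0$, $c=1/2$ and $E=[1\ 0\cdots0]$. If the formula is satisfiable, the family above extends by the interval $[-1,1]$. Conversely, a nonempty invariant family is nonempty at the new node because of the resets. It then contains a point with $x_0=1/2$ at node 0, so the formula is satisfiable. ∎

The systems in (a) have asymmetry at most $3/\eta=2^{O(k)}$. Suppose that a method produced invariant sets with the guarantee of Theorem 2(a) for $\varepsilon=1$, and approximately maximized linear functions over them, in time polynomial in the input length and in $\log s$. It would separate the values $1/2$ and $1/4$, which would give P = NP.

Part (b) shows that the feasibility problem for the exact program of LTJ is NP-hard, even when the interior points are given. Enlarging the class of sets does not remove this hardness without a further hypothesis, such as those of Theorem 2.

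## 5. Application to Model Predictive Control

Suppose that a feasible point of Program 1 has been computed offline for the HAS obtained from a HCS. At a state $x\in\mathcal K(f_q)$, once the transition $q\to_\sigma q'$ is known, a predictive controller can impose on its first input the constraints
$$u\in\mathcal U_q,\qquad f_{q'}(y)-y^\top(A_\sigma x+B_\sigma u+c_\sigma)\ \text{ is SOS}.$$
The second is a semidefinite constraint on $u$. By (F3), it holds exactly when the next state lies in $\mathcal K(f_{q'})$. By Theorem 1 and the reduction recalled in Section 2.1, these constraints are feasible at every step, and they keep the trajectory safe for any horizon and any cost. In the setting of Theorem 2, every point of a captured family lies in such a set $\mathcal K(f_q)$ for some feasible point.

## 6. Conclusion

The bilinear program of Legat, Tabuada and Jungers is exact for ellipsoids, but it is NP-hard. We have shown that a larger class of sets makes the search convex at an arbitrarily small loss. This holds for the ellipsoids that contain a given interior equilibrium. It also holds for those with a clearance that contain some equilibrium or are contractive. The degree depends only on the accuracy and, where relevant, on the asymmetry or the contraction rate.

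The size of the program is polynomial for fixed values of these parameters, but the exponent can be large, and we have not tested it numerically. We leave open whether a fixed clearance alone, with neither an equilibrium nor a contraction margin, allows a convex program of polynomial size.
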